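\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{\bf An elementary proof of a boundary controllability criterion for a parabolic system with non-diagonalizable diffusion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duprez, Gonz\'alez-Burgos and Souza characterized the null and approximate controllability, by one boundary control acting on the last component, of a system of $n\ge2$ parabolic equations on an interval. The diffusion matrix is a Jordan block with eigenvalue $d\ge1$, the coupling matrix has a single entry $\alpha$ in its lower left corner, and $n$ is odd if $\alpha>0$. We give a short, self-contained proof of their theorem. Each Fourier mode of the adjoint state is recovered from the boundary observation by a finite product of difference operators in time. This needs only a uniform spectral gap, which holds because $\alpha$ has at most one real $n$-th root. The proof uses no biorthogonal family, condensation index or complex analysis, and it treats $\alpha=0$ and $\alpha\ne0$ together.
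\end{abstract}

\section{Introduction and main result}

Fix $T>0$ and an integer $n\ge2$, and put $Q_T:=(0,T)\times(0,\pi)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the usual inner product and norm of $\C^n$, and $e_1,\dots,e_n$ for its canonical basis. For a matrix $M$, the symbols $M^\star$, $\|M\|$ and $\sigma(M)$ stand for its conjugate transpose, operator norm and spectrum.

This note is about the control system
\begin{equation}\label{syst}
\left\{
\begin{array}{ll}
z_t-Dz_{xx}+Az=0 & \hbox{in } Q_T,\\ \noalign{\smallskip}
z(\cdot,0)=Bv,\quad z(\cdot,\pi)=0 & \hbox{in } (0,T),\\ \noalign{\smallskip}
z(0,\cdot)=z^0 & \hbox{in } (0,\pi),
\end{array}
\right.
\end{equation}
in which $D$ and $A$ are real $n\times n$ matrices, $B\in\R^n$ and, for some $\beta>0$,
\begin{equation}\label{ell}
(D\xi,\xi)\ge2\beta|\xi|^2,\quad\forall\xi\in\R^n.
\end{equation}
The datum $z^0$ lies in $H^{-1}:=H^{-1}(0,\pi;\R^n)$ and the scalar control $v$ lies in $L^2(0,T)$. As in \cite{FGT10,DGS}, $z\in\mathcal C^0([0,T];H^{-1})$ is the solution by transposition. We say that \eqref{syst} is
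\begin{itemize}
\item \emph{null controllable} at time $T$ if, for each $z^0\in H^{-1}$, some control gives $z(T,\cdot)=0$;
\item \emph{approximately controllable} at time $T$ if, for each $z^0\in H^{-1}$, the states $z(T,\cdot)$ obtained as $v$ varies are dense in $H^{-1}$.
\end{itemize}

For a single equation, null controllability goes back to Fattorini and Russell \cite{FR}. They built the control from a family biorthogonal to a sequence of exponentials, and most later work on boundary control of systems follows this moment method.

\paragraph{Diagonalizable diffusion matrices:}
When $D$ is a multiple of the identity, necessary and sufficient conditions were found in \cite{FGT10} for two equations and in \cite{ABGT11} for any number of them. With distinct diffusion coefficients, eigenvalues may come so close to each other that a positive minimal control time appears. This is measured in \cite{ABGT14} by the condensation index. The block moment method of \cite{BBM} handles close eigenvalues in groups.

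\paragraph{Non-diagonalizable diffusion matrices:}
For distributed controls, a Kalman-type criterion was proved in \cite{FGT15} for Jordan blocks of size at most four, and in \cite{LZ} for all sizes. Recent extensions concern measurable control sets \cite{CL} and time-dependent matrices \cite{ALL}. For boundary controls, Duprez, Gonz\'alez-Burgos and Souza \cite{DGS} studied the matrices
\begin{equation}\label{DAB}
D=\begin{bmatrix}
d&1&&\\
&\ddots&\ddots&\\
&&d&1\\
&&&d
\end{bmatrix},\qquad A=\alpha\,e_ne_1^\star,\qquad B=e_n,
\end{equation}
where $d\ge1$ and $\alpha\in\R$. They satisfy \eqref{ell}, because
\[
2(D\xi,\xi)=2(d-1)|\xi|^2+\xi_1^2+\xi_n^2+\sum_{l=1}^{n-1}(\xi_l+\xi_{l+1})^2,\quad\forall \xi\in\R^n.
\]

Our purpose is to give a simpler proof of their main result, \cite[Theorem 1.1]{DGS}. To state it, let $L^\star:=-D^\star\partial_{xx}+A^\star$, with domain $H^2(0,\pi;\C^n)\cap H^1_0(0,\pi;\C^n)$.

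\begin{theorem}[Duprez, Gonz\'alez-Burgos and Souza]\label{main}
Let $T>0$, and let $D$, $A$, $B$ be as in \eqref{DAB}, with $n\ge2$, $d\ge1$ and $\alpha\in\R$. Suppose that $n$ is odd if $\alpha>0$.
\begin{enumerate}
\item For $\alpha\ne0$, null controllability and approximate controllability of \eqref{syst} at time $T$ are each equivalent to the following pair of conditions:
\begin{equation}\label{cond}
\left\{
\begin{array}{l}
\hbox{every eigenvalue of $L^\star$ has geometric multiplicity one;}\\ \noalign{\smallskip}
\hbox{if $n$ is odd and $\alpha<0$, then }\sqrt{|\alpha|}/d^{n/2}\notin\N^\star.
\end{array}
\right.
\end{equation}
\item For $\alpha=0$, system \eqref{syst} is both null and approximately controllable at time $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
The only earlier proof that we know is the one in \cite{DGS}. Ours differs from it in three ways.
\begin{itemize}
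\item In \cite{DGS}, a long case analysis shows that each large eigenvalue $\lambda$ is at distance at least $c|\lambda|^{1/2}$ from the others. We need only a constant lower bound, and its proof takes one paragraph (Lemma~\ref{gap}).
\item The controls in \cite{DGS} rest on three quoted results: two theorems on biorthogonal families, from \cite{ABGT11} and \cite{ABGT14}, and a criterion for the condensation index to vanish. Proposition~\ref{obs} replaces all three. It involves only finite sums, and we prove it in full from the Cayley--Hamilton theorem, the Neumann series and finite-dimensional compactness.
\item We never expand a solution in eigenvectors. Hence no basis property is needed, and the Jordan chains that occur for $\alpha=0$ require no separate argument.
\end{itemize}
\end{remark}

\begin{remark}
Several ingredients come from elsewhere. The eigenvalues and eigenvectors in Lemma~\ref{spec} were computed in \cite{DGS}. As there, necessity is the easy half of the Fattorini--Hautus test (see \cite{O}). Cancelling exponentials by difference operators is the principle of Prony's method \cite{P} and of input shaping \cite{SS}, and Haraux \cite{Ha} used averages of translations to remove frequencies one at a time in Ingham-type inequalities. Summable delays are familiar from the construction of test functions by infinite convolution \cite[Section 1.3]{Ho}. Finally, in the distributed case, \cite{LZ,CL} treat each Fourier mode as an ordinary differential system observed at a polynomial cost, and \cite{CL} rescales time as we do. Inequalities such as \eqref{ineq} are classical for scalar exponentials. Our contribution is the proof of \eqref{ineq} by means of the delays \eqref{tau}, together with the short proof of the gap.
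\end{remark}

Section~\ref{prel} contains the spectral facts and the inequality for sums of exponentials. Theorem~\ref{main} is deduced from them in Section~\ref{control}.

\section{Preliminaries}\label{prel}

Throughout, we set
\[
M_k:=k^2D^\star+A^\star\quad(k\ge1),\qquad b:=DB.
\]
Thus $L^\star(a\sin kx)=(M_ka)\sin kx$ for every $a\in\C^n$.

\subsection{Spectral analysis}

\begin{lemma}\label{spec}
Let $D$, $A$, $B$ be as in \eqref{DAB}, and let $\gamma:=2-2/n\in[1,2)$.
\begin{enumerate}
\item[a)] One has $\sigma(M_k)=\{dk^2+\zeta k^\gamma:\ \zeta\in\C,\ \zeta^n=\alpha\}$. An eigenvector $V$ of $M_k$ satisfies $b^\star V=0$ if and only if its eigenvalue is $0$. No eigenvector $V$ of $D^\star$ satisfies $b^\star V=0$.
\item[b)] Suppose that $n$ is odd if $\alpha>0$. Then \eqref{cond} is equivalent to the condition
\begin{equation}\label{S}
\hbox{the sets $\sigma(M_k)$, $k\ge1$, are pairwise disjoint and do not contain $0$.}
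\end{equation}
This condition always holds if $\alpha=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) With $\lambda=k^2(d+r)$, the equation $M_kV=\lambda V$ reads
\[
V_{l-1}=rV_l\quad(2\le l\le n),\qquad \alpha V_n=k^2rV_1.
\]
It has a nonzero solution exactly when $k^2r^n=\alpha$, which gives $\sigma(M_k)$. The solutions are then the multiples of the vector $V$ with components $r^{n-1},\dots,r,1$. Since $b=e_{n-1}+de_n$, we have $b^\star V=r+d=\lambda/k^2$. The assertion about $D^\star$ is the particular case $\alpha=0$, $k=1$.

b) A function in the domain of $L^\star$ lies in $\ker(L^\star-\lambda)$ if and only if, for each $k$, its $k$-th sine coefficient lies in $\ker(M_k-\lambda I)$. These kernels have dimension at most one. So the geometric multiplicity of $\lambda$ is the number of indices $k$ with $\lambda\in\sigma(M_k)$. Next, $0\in\sigma(M_k)$ means $\alpha=(-d)^nk^2$. For even $n$ this is impossible, since then $\alpha\le0$. For odd $n$ it means $\alpha<0$ and $k=\sqrt{|\alpha|}/d^{n/2}$. Finally, if $\alpha=0$, then $\sigma(M_k)=\{dk^2\}$ and \eqref{S} is clear.
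\end{proof}

\subsection{An inequality for sums of matrix exponentials}

The next result does not use the particular form \eqref{DAB}.

\begin{proposition}\label{obs}
Let $T>0$ and let $D$ satisfy \eqref{ell}. Assume that
\begin{enumerate}
\item[(H1)] $b^\star V\ne0$ whenever $V$ is an eigenvector of $D^\star$ or of some $M_k$;
\item[(H2)] there is $\rho>0$ such that $|\lambda-\mu|\ge\rho$ whenever $\lambda\in\sigma(M_k)$, $\mu\in\sigma(M_m)$ and $k\ne m$.
\end{enumerate}
Then there is $C>0$ such that, for all $N\ge1$ and all $a_1,\dots,a_N\in\C^n$,
\begin{equation}\label{ineq}
\sum_{k=1}^N\big|e^{-TM_k}a_k\big|\le C\|f\|_{L^2(0,T)},\qquad\hbox{where}\quad f(t):=\sum_{m=1}^Nb^\star e^{-tM_m}a_m.
\end{equation}
\end{proposition}

\begin{proof}
The letter $C$ denotes constants that do not depend on $k$, $N$ or the vectors $a_m$. Put $\kappa:=\|D\|+\|A\|$. By \eqref{ell}, $\Re(M_m\xi,\xi)\ge(2\beta m^2-\kappa)|\xi|^2$ for $\xi\in\C^n$. Hence, for $\mu\in\sigma(M_m)$ and $t\ge0$,
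\begin{equation}\label{basic}
|\mu|\le\|M_m\|\le\kappa m^2,\qquad \Re\mu\ge2\beta m^2-\kappa,\qquad \|e^{-tM_m}\|\le e^{(\kappa-2\beta m^2)t}.
\end{equation}

\medskip
\noindent\textbf{Step 1: a single mode.} We claim that
\begin{equation}\label{one}
|a|\le Ck\,\big\|b^\star e^{-tM_k}a\big\|_{L^2(0,T/2)},\quad\forall a\in\C^n,\ \forall k\ge1.
\end{equation}
The set $\mathcal M:=\{k^{-2}M_k:k\ge1\}\cup\{D^\star\}$ is compact. For $M\in\mathcal M$, consider the subspace of vectors $a$ such that $b^\star e^{-sM}a=0$ for all $s\in[0,T/2]$. Differentiation in $s$ shows that it is invariant under $M$. By (H1) it contains no eigenvector of $M$, so it is $\{0\}$. The continuous function $(M,a)\mapsto\|b^\star e^{-sM}a\|_{L^2(0,T/2)}$ therefore has a positive minimum on $\mathcal M\times\{|a|=1\}$. The substitution $s=k^2t$ gives \eqref{one}, since $k^2T/2\ge T/2$.

\medskip
\noindent\textbf{Step 2: removing the other modes.} Choose $K\ge1$, and then $\varepsilon>0$, such that
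\[
\beta K^2\ge2\kappa,\qquad \varepsilon\kappa(1+K^2)\le1,\qquad n\varepsilon(K+3)\le T/2.
\]
Fix $k\le N$ and define the delays
\begin{equation}\label{tau}
\tau_m:=\left\{
\begin{array}{ll}
\varepsilon k^{-2}&\hbox{if } m\le Kk,\\ \noalign{\smallskip}
\varepsilon m^{-3/2}&\hbox{if } m>Kk.
\end{array}
\right.
\end{equation}
Below, $(m,\mu)$ runs over the pairs with $1\le m\le N$, $m\ne k$ and $\mu\in\sigma(M_m)$, each eigenvalue being repeated according to its algebraic multiplicity. Since $\sum_{m\ge1}m^{-3/2}\le3$, the total delay satisfies
\[
\theta:=\sum_{(m,\mu)}\tau_m\le n\varepsilon(K+3)\le T/2.
\]
Let $S_\tau$ be the shift $(S_\tau g)(t):=g(t+\tau)$, acting on functions defined on $\R$. Consider the finite product of commuting operators
\[
R:=\prod_{(m,\mu)}\big(S_{\tau_m}-e^{-\tau_m\mu}\big).
\]
Applying $S_\tau-e^{-\tau\mu}$ to a function $b^\star e^{-tM}a$ amounts to multiplying $a$ by the matrix
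\[
e^{-\tau M}-e^{-\tau\mu}I=\big(I-e^{\tau(M-\mu I)}\big)e^{-\tau M}.
\]
For $m\ne k$, the $n$ factors of $R$ with index $m$ annihilate the $m$-th term of $f$, by the Cayley--Hamilton theorem for $e^{-\tau_mM_m}$. Only the $k$-th term is left:
\begin{equation}\label{Rf}
(Rf)(t)=b^\star e^{-tM_k}\Big[\prod_{(m,\mu)}\big(I-e^{X_{m,\mu}}\big)\Big]e^{-\theta M_k}a_k,\qquad X_{m,\mu}:=\tau_m(M_k-\mu I).
\end{equation}
On the other hand, expanding the product writes $R$ as a combination of shifts $S_s$ with $0\le s\le T/2$. The triangle inequality gives
\begin{equation}\label{Rnorm}
\|Rf\|_{L^2(0,T/2)}\le\|f\|_{L^2(0,T)}\prod_{(m,\mu)}\big(1+|e^{-\tau_m\mu}|\big).
\end{equation}

\medskip
\noindent\textbf{Step 3: the cost of each factor.} Write $X=X_{m,\mu}$. We show that $I-e^X$ is invertible and we estimate
\[
w_{m,\mu}:=\big(1+|e^{-\tau_m\mu}|\big)\,\big\|(I-e^X)^{-1}\big\|.
\]

Suppose first that $m\le Kk$. By \eqref{basic}, both $|\tau_m\mu|$ and $\|X\|$ are at most $\varepsilon\kappa(1+K^2)\le1$. The exponential series then gives $e^X-I=X(I+Y)$ with $\|Y\|\le e-2<3/4$, so that $\|(I+Y)^{-1}\|\le4$. By (H2), $|\det X|\ge(\varepsilon\rho k^{-2})^n$. As all singular values of $X$ are at most $1$, we have $\|X^{-1}\|\le1/|\det X|$. Therefore
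\[
w_{m,\mu}\le4(1+e)(\varepsilon\rho)^{-n}k^{2n}.
\]
There are at most $nKk$ pairs of this kind.

Suppose now that $m>Kk$. By \eqref{basic}, $\Re\mu-\|M_k\|\ge2\beta m^2-2\kappa k^2\ge\beta m^2$. So both $|e^{-\tau_m\mu}|$ and $\|e^X\|$ are at most
\[
e^{-\tau_m(\Re\mu-\|M_k\|)}\le q_m:=e^{-\varepsilon\beta\sqrt m}<1,
\]
and the Neumann series gives $w_{m,\mu}\le(1+q_m)/(1-q_m)$.

Since $\sum_mq_m<\infty$, the two cases together yield
\begin{equation}\label{prod}
\prod_{(m,\mu)}w_{m,\mu}\le\big(Ck^{2n}\big)^{nKk}\prod_{m\ge1}\Big(\frac{1+q_m}{1-q_m}\Big)^n\le e^{Ck\log(k+1)}.
\end{equation}

\medskip
\noindent\textbf{Step 4: dissipation.} Apply \eqref{one} to the function \eqref{Rf}, invert the factors $I-e^{X_{m,\mu}}$, and use \eqref{Rnorm} and \eqref{prod}. This gives
\[
\big|e^{-\theta M_k}a_k\big|\le Ck\,e^{Ck\log(k+1)}\|f\|_{L^2(0,T)}.
\]
As $T/2\le T-\theta\le T$, the last bound in \eqref{basic} shows that
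\[
\big|e^{-TM_k}a_k\big|\le Ck\,e^{Ck\log(k+1)-\beta Tk^2}\|f\|_{L^2(0,T)}.
\]
The coefficients on the right are summable over $k\ge1$, and \eqref{ineq} follows.
\end{proof}

\subsection{Separation of the spectra}

\begin{lemma}\label{gap}
Let $D$ and $A$ be as in \eqref{DAB}, with $n$ odd if $\alpha>0$. If the sets $\sigma(M_k)$ are pairwise disjoint, then {\rm(H2)} holds.
\end{lemma}

\begin{proof}
The assumption on $n$ says exactly that $\alpha$ has at most one real $n$-th root. Suppose that (H2) fails. Since $\alpha$ has finitely many $n$-th roots, there are two fixed roots $\zeta,\zeta'$ and a sequence of pairs $k>m$ along which
\[
\delta:=(dk^2+\zeta k^\gamma)-(dm^2+\zeta'm^\gamma)\longrightarrow0.
\]
As $\delta$ never vanishes, each pair occurs finitely often, so $k\to\infty$. Dividing $\delta$ by $k^2$ gives $m/k\to1$, because $\gamma<2$. Dividing $\Im\delta$ by $k^\gamma$ then gives $\Im\zeta=\Im\zeta'$. Since $\gamma\ge1$, it follows that
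\[
|\Im\zeta|\le|\Im\zeta|\,(k^\gamma-m^\gamma)=|\Im\delta|\longrightarrow0.
\]
So $\zeta$ and $\zeta'$ are real, and hence equal. Thus $\delta=h(k)-h(m)$ for the real function $h(x):=dx^2+\zeta x^\gamma$. But $m\to\infty$ and $h'(x)\to+\infty$ as $x\to\infty$, so $\delta\to+\infty$. This is a contradiction.
\end{proof}

\section{Boundary controllability}\label{control}

We now prove Theorem~\ref{main}. By Lemma~\ref{spec}~b), both items follow once we show that \eqref{syst} has both controllability properties when \eqref{S} holds, and neither of them when \eqref{S} fails.

For $y\in H^{-1}$, let $y_k:=\langle y,\sin(k\,\cdot)\rangle\in\R^n$, the duality being taken componentwise. These coefficients determine $y$, and $|y_k|\le Ck\|y\|_{H^{-1}}$. The solution by transposition satisfies
\[
\langle z(T),\varphi(T)\rangle-\langle z^0,\varphi(0)\rangle=\int_0^Tv(t)\,b^\star\varphi_x(t,0)\,dt
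\]
for every smooth real solution of $-\varphi_t-D^\star\varphi_{xx}+A^\star\varphi=0$ that vanishes at $x=0$ and $x=\pi$. Taking $\varphi(t,x)=e^{-(T-t)M_k}a\sin kx$, we obtain
\begin{equation}\label{dual}
z_k(T)^\star a=(z^0_k)^\star e^{-TM_k}a+k\int_0^Tv(T-t)\,b^\star e^{-tM_k}a\,dt
\end{equation}
for all $k\ge1$ and $a\in\R^n$. By linearity, \eqref{dual} also holds for $a\in\C^n$.

\subsection{Sufficient condition}

Assume \eqref{S}. Lemma~\ref{spec}~a) gives (H1) and Lemma~\ref{gap} gives (H2), so Proposition~\ref{obs} applies.

Let $z^0\in H^{-1}$. On the subspace of $L^2(0,T)$ formed by the finite sums $f(t)=\sum_kb^\star e^{-tM_k}a_k$ with $a_k\in\R^n$, set
\[
\ell(f):=-\sum_k\frac1k\,(z^0_k)^\star e^{-TM_k}a_k.
\]
By \eqref{ineq}, the right-hand side has modulus at most $C\|z^0\|_{H^{-1}}\|f\|_{L^2(0,T)}$. So $\ell$ is a well-defined bounded linear form. The Riesz theorem, applied in the closure of this subspace, provides a real function $v\in L^2(0,T)$ such that $\ell(f)=\int_0^Tv(T-t)f(t)\,dt$ for all these $f$. With this control the right-hand side of \eqref{dual} vanishes for every $k$ and $a$. Hence $z(T)=0$, and \eqref{syst} is null controllable.

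Next, let $y\in H^{-1}$ be a finite sine sum. It is the value at time $T$ of the uncontrolled solution starting from the finite sine sum $\widetilde y$ with $\widetilde y_k=e^{TM_k^\star}y_k$. A control that drives $z^0-\widetilde y$ to $0$ therefore drives $z^0$ to $y$. Finite sine sums are dense in $H^{-1}$, so \eqref{syst} is approximately controllable.

\subsection{Necessary condition}

Assume that \eqref{S} fails. Then there are $\lambda\in\C$ and a nonzero, finitely supported sequence $(a_j)$ in $\C^n$ such that
\[
M_ja_j=\lambda a_j\quad\hbox{for all } j,\qquad \sum_jj\,b^\star a_j=0.
\]
Indeed, if $0\in\sigma(M_k)$, a single nonzero vector $a_k\in\ker M_k$ will do, by Lemma~\ref{spec}~a). If $\lambda\in\sigma(M_k)\cap\sigma(M_m)$ with $k\ne m$, we take $a_k$ and $a_m$ in the corresponding eigenspaces. The last condition is then one linear equation in two unknowns, so it has a nonzero solution.

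The formula $J(y):=\sum_jy_j^\star a_j$ defines a nonzero continuous $\R$-linear map from $H^{-1}$ to $\C$. When we add the identities \eqref{dual}, the control terms cancel:
\[
J(z(T))=e^{-\lambda T}J(z^0),\quad\forall v\in L^2(0,T).
\]
If $J(z^0)\ne0$, then $\|z(T)\|_{H^{-1}}$ has a positive lower bound independent of $v$. So \eqref{syst} is neither null nor approximately controllable. This completes the proof of Theorem~\ref{main}.\hfill$\Box$

\begin{remark}
The same argument gives the criterion of \cite[Theorem 1.2]{DGS}: for the matrices \eqref{DAB} with $n=2$ and $\alpha>0$, each of the two controllability properties is equivalent to $p:=\sqrt\alpha/d\notin\N^\star$. Indeed, here $\sigma(M_k)=\{g(k),g(-k)\}$ with $g(j):=dj(j+p)$, and
\[
g(j)-g(j')=d(j-j')(j+j'+p).
\]
If $p\notin\N^\star$, no eigenvalue vanishes, so (H1) holds, and (H2) holds with $\rho=d\operatorname{dist}(p,\mathbb Z)$. If $p\in\N^\star$, then $0\in\sigma(M_p)$ and \eqref{S} fails. As in \cite{DGS}, no criterion is claimed for $\alpha>0$ and even $n\ge4$.
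\end{remark}

\end{document}
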